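# Sharp Sublinear Rates for Interior-Point Algorithms on Smooth, Strictly Feasible Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infeasible-interior-point algorithm of Wright and Ralph converges superlinearly on nondegenerate monotone complementarity problems. We ask how slow it can be on degenerate ones, assuming throughout that a strictly feasible point exists. The gap after $k$ iterations is $O(k^{-1})$ when the Jacobian is locally Lipschitz, and $O(k^{-2})$ for convex programs whose data have locally Lipschitz third derivatives. Neither exponent can be improved. On one cubic problem in two variables, every infinite run has a gap of exact order $k^{-2}$, and no method that takes Newton-type steps in the usual wide neighborhood can improve on order $k^{-4}$. A predictor-corrector method of this type attains $O(k^{-4})$ on every real analytic problem, with a problem-dependent constant.

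## 1 Introduction

The nonlinear complementarity problem asks for $x,y\in\mathbb R^n$ with

$$y=f(x),\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

The following assumption is in force throughout.

**Assumption 1** *The map $f$ is continuously differentiable on a neighborhood of $\mathbb R^n_+$ and monotone on $\mathbb R^n_+$, and there is $\bar x>0$ with $f(\bar x)>0$.*

Write $\mu=x^Ty/n$ for the gap and $r=y-f(x)$ for the residual. Wright and Ralph [18] solve (1) by Newton steps within a set

$$\Omega=\{(x,y)>0 \mid x_iy_i\ge\gamma\mu \text{ for all } i,\ \ \|r\|\le\beta\mu\},\qquad \gamma,\beta>0. \tag{2}$$

They add the Taylor remainder of $f$ to the step in $y$, so that the residual decreases exactly as it would for linear $f$. They prove superlinear convergence to a unique nondegenerate solution. For degenerate nonlinear problems, their analysis rests on the theorem of Kojima, Noma, and Yoshise [8], which gives no rate.

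How slowly can this algorithm converge? For linear $f$, degeneracy can reduce the rate of such methods from superlinear to linear [11], and one might expect the same of polynomial $f$. However, consider

$$f(x)=\big(x_1^3,\ \ x_2-1-x_1^2\big). \tag{3}$$

Near the solution, $\Omega$ confines $x$ to a tube of width $O(\mu)$ around a parabola, at a distance of order $\mu^{1/4}$ from the solution. Newton directions are nearly tangent to the parabola, so only short steps stay in the tube. We show that this effect determines the worst-case rates.

1. The algorithm of [18] has $\mu_k=O(k^{-1})$ if $Df$ is locally Lipschitz. It has $\mu_k=O(k^{-2})$ if (1) is the optimality system of a convex program whose data have locally Lipschitz third derivatives. Any larger exponent fails on a fixed problem of the respective class with at most three variables, for every infinite run.

2. For a family of analytic problems in two variables, we find the exact rate. It is $k^{-2}$ for (3). A translate of (3) has a unique, strictly complementary solution and rate $k^{-3}$ from every feasible starting point.

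3. On (3), every convergent sequence of Newton-type steps in $\Omega$, as defined in Section 2, has $\mu_k\ge ck^{-4}$. A predictor-corrector method in this class has $\mu_k=O(k^{-4})$ for every analytic $f$. Predictors of order $q$ give $O(k^{-2q-2})$.

Global linear rates for nonlinear problems have been proved under additional hypotheses, such as self-concordance (Nesterov and Nemirovskii [13]), a scaled Lipschitz condition (Potra and Ye [14]), or uniform nondegeneracy (Tseng [17]). Our third result shows that Newton-type methods in $\Omega$ need some such hypothesis, even for cubic maps. Ralph and Wright [15] extended the superlinear theory to dependent constraints. Without self-concordance, Hinder and Ye [7] obtained a barrier method that needs $O(\epsilon^{-2/3})$ trust-region steps on regular convex programs with Lipschitz second derivatives. With more smoothness, our bounds are $O(\epsilon^{-1/2})$ for the unmodified algorithm of [18] and $O(\epsilon^{-1/4})$ for the predictor-corrector method.

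The link between path curvature and iteration counts goes back to Sonnevend, Stoer, and Zhao [16]. It underlies the lower bounds for linear programming in [1, 3], where the dimension grows. Our lower bounds concern a fixed problem as the accuracy increases, and we know of no earlier bounds of this kind for (1). Their mechanism resembles the Maratos effect [10]. Gilbert, Gonzaga, and Karas [4] constructed smooth problems with badly oscillating central paths, whereas the central path of (3) is a simple algebraic arc.

Outside the interior-point setting, Zhang et al. [19] showed that the optimal dimension-free exponent for monotone variational inequalities is $(3q+2)/2$, up to logarithms, when $D^qf$ is Lipschitz and derivatives through order $q$ are available. Antonakopoulos and Wright [2] reach exponent $4$, up to a logarithm, for unconstrained monotone equations with Lipschitz second derivative, using only values and Jacobians. Those bounds are uniform over a smoothness class. Our exponent $2q+2$ requires analyticity, and its constant depends on the problem.

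Section 2 describes the algorithms, and Sections 3 and 4 give the upper and lower bounds. Section 5 treats the predictor-corrector method. Two technical proofs are deferred to the appendix.

Norms without subscripts are Euclidean, $e=(1,\dots,1)^T$, and $X=\operatorname{diag}(x)$, with the same convention for other vectors. The symmetric part of $Df(x)$ is $S(x)$; it is positive semidefinite on $\mathbb R^n_+$. The letters $c$ and $C$ denote positive constants whose values may change. They may depend on the problem and the run, but not on the iteration, step length, or path parameter. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 The Algorithms

At a point $(x,y)>0$, the algorithm of [18] solves

$$Df(x)\Delta x-\Delta y=r,\qquad Y\Delta x+X\Delta y=-Xy+\sigma\mu e \tag{4}$$

and chooses $\alpha\in(0,1]$ on the curve

$$x(\alpha)=x+\alpha\Delta x,\qquad y(\alpha)=y+\alpha\Delta y+g(\alpha),$$

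where $g(\alpha)=f(x+\alpha\Delta x)-f(x)-\alpha Df(x)\Delta x$. The new residual is $(1-\alpha)r$, and we denote the new gap by $\mu(\alpha)$.

Fix parameters $\rho,\kappa,\chi\in(0,1)$, $\bar\sigma\in(0,\frac12)$, and $\bar\alpha\in(0,1]$. Each iteration first tries a *fast* step, with $\sigma=0$, and keeps it only if $\mu(\alpha)\le\rho\mu$. Otherwise it takes a *safe* step. For this the user picks $\sigma\in[\bar\sigma,\frac12]$ and $\alpha^0\in[\bar\alpha,1]$, and $\alpha$ is the first of $\alpha^0,\chi\alpha^0,\chi^2\alpha^0,\dots$ that gives a positive point with

$$x_i(\alpha)y_i(\alpha)\ge\tilde\gamma\mu(\alpha)\quad\text{for all } i, \tag{5a}$$

$$\kappa\alpha(1-\sigma)\mu\le\mu-\mu(\alpha)\le\alpha\mu. \tag{5b}$$

Here $\tilde\gamma=\min(\gamma_{\max},\min_i x_iy_i/\mu)$, with a parameter $\gamma_{\max}\le\frac12$.

We need only one further fact about the step rules: all iterates lie in a fixed set (2), by [18, Section 2 and Lemma 2.2]. A *run* is an infinite sequence generated by this algorithm, from any admissible starting point and with any admissible choices.

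Eliminating $\Delta y$ from (4) gives

$$(XDf(x)+Y)\Delta x=Xr-Xy+\sigma\mu e. \tag{6}$$

The right-hand side is $O(\mu)$ on bounded subsets of $\Omega$. This suggests a larger class of methods.

**Definition** An infinite sequence $(x^k,y^k)$ in a set (2), with $\mu_k\to0$, is a *Newton-type sequence* if

$$\big\|(X^kDf(x^k)+Y^k)(x^{k+1}-x^k)\big\|\le C\mu_k\quad\text{for all }k. \tag{7}$$

The definition allows any bounded centering parameters and step lengths, any $O(\mu)$ perturbation of the right-hand side of (4), and any update of $y$ that stays in $\Omega$.

**Lemma 2.1** *(i) The points of $\Omega$ with sufficiently small $\mu$ form a bounded set.*

*(ii) For any $(x^0,y^0)>0$ and $M>0$, the points $(x,y)\ge0$ with $\mu\le M$ and $r=\nu r^0$ for some $\nu\in[0,1]$ form a bounded set.*

*Proof.* Monotonicity gives, for every $\hat x\ge0$,

$$x^T(f(\hat x)+r)+\hat x^Ty\le n\mu+\hat x^T(f(\hat x)+r). \tag{8}$$

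Taking $\hat x=\bar x$ proves (i). For (ii), add $1-\nu$ times (8) at $\bar x$ to $\nu$ times (8) at $x^0$. Since $f(x^0)=y^0-r^0$, the terms in $x^Tr^0$ cancel, leaving

$$x^T\big((1-\nu)f(\bar x)+\nu y^0\big)+\big((1-\nu)\bar x+\nu x^0\big)^Ty\le C.$$

The coefficients of $x$ and $y$ have a positive lower bound. ∎

Thus runs and Newton-type sequences are bounded. Their limit points solve (1) whenever $\mu_k\to0$.

**Lemma 2.2** *If $(x,y)\in\Omega$ and $\|(XDf(x)+Y)d\|\le\eta\mu$, then*

$$\|X^{-1}d\|\le\eta/\gamma,\qquad d^TS(x)d\le\eta^2\mu/\gamma,\qquad \|XDf(x)d\|\le(1+n/\gamma)\eta\mu.$$

*Proof.* Taking the inner product with $X^{-1}d$ gives

$$d^TS(x)d+\gamma\mu\|X^{-1}d\|^2\le\eta\mu\|X^{-1}d\|,$$

which implies the first two bounds. The third follows from $\|Yd\|\le n\mu\|X^{-1}d\|$. ∎

We also use a form of Glaeser's inequality [5].

**Lemma 2.3** *If $\varphi\ge0$ on $[-1,1]$ and $\varphi'$ is $L$-Lipschitz there, then $|\varphi'(0)|\le\varphi(0)+2\sqrt{L\varphi(0)}$.*

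*Proof.* From $\varphi(\pm s)\ge0$ we get $|\varphi'(0)|\le\varphi(0)/s+Ls/2$ for $0<s\le1$. Take $s=\min(1,\sqrt{\varphi(0)/L})$, or let $s\downarrow0$ if $\varphi(0)=0$. ∎

## 3 Global Convergence Rates

The first result converts a bound on the remainder $g$ into a rate.

**Lemma 3.1** *Let $0\le\tau<1$. Suppose that at all sufficiently late safe steps of a run,*

$$\|Xg(\alpha)\|\le C\alpha^2\mu^\tau\qquad\text{for }0\le\alpha\le c\mu^{1-\tau}.$$

*Then $\mu_k=O(k^{-1/(1-\tau)})$.*

*Proof.* By (4),

$$X(\alpha)y(\alpha)=(1-\alpha)Xy+\alpha\sigma\mu e+E,\qquad E=\alpha^2\Delta X\Delta y+X(\alpha)g(\alpha).$$

Equations (4) and (6) and Lemma 2.2 give $\|X^{-1}\Delta x\|\le C$ and $\|X\Delta y\|\le C\mu$. Hence $\|\Delta X\Delta y\|\le C\mu$. After reducing $c$, we have for $0<\alpha\le c\mu^{1-\tau}$ that $x(\alpha)>0$ and

$$\|E\|\le C\alpha^2\mu^\tau\le\alpha\mu\min\{\bar\sigma/4,\ (1-\kappa)/2\}.$$

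For these $\alpha$, all products $x_i(\alpha)y_i(\alpha)$ are positive, and

$$x_i(\alpha)y_i(\alpha)-\tilde\gamma\mu(\alpha)\ge\alpha\sigma\mu(1-\tilde\gamma)-2\|E\|\ge0.$$

Condition (5b) also holds, because $\mu-\mu(\alpha)=\alpha(1-\sigma)\mu-e^TE/n$. Backtracking therefore returns $\alpha_k\ge c\mu_k^{1-\tau}$.

For both kinds of step, it follows that $\mu_{k+1}\le\mu_k(1-c\mu_k^{1-\tau})$ when $k$ is large. Thus $\mu_k^{-(1-\tau)}$ increases by at least $c(1-\tau)$ per iteration. ∎

Consider also the convex program of minimizing $h_0(\xi)$ subject to $\xi\ge0$ and $h_j(\xi)\le0$, $j=1,\dots,l$, where $l=0$ is allowed. Its optimality conditions have the form (1), with $x=(\xi,\lambda)$ and

$$f(x)=\Big(\nabla h_0(\xi)+\sum_{j=1}^l\lambda_j\nabla h_j(\xi),\ -h_1(\xi),\dots,-h_l(\xi)\Big). \tag{9}$$

**Theorem 3.2** *Suppose that Assumption 1 holds.*

*(i) If $Df$ is locally Lipschitz, every run has $\mu_k=O(k^{-1})$.*

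*(ii) If $f$ has the form (9), with convex functions $h_0,\dots,h_l$ that have locally Lipschitz third derivatives, every run has $\mu_k=O(k^{-2})$.*

*The same bounds hold for $\|r^k\|$.*

*Proof.* The last statement follows from (2). Since $x$ and $X^{-1}\Delta x$ are bounded, (i) follows from Lemma 3.1 with $\tau=0$.

For (ii), let $W(\xi)=\nabla^2h_0(\xi)+\sum_j\lambda_j\nabla^2h_j(\xi)$, with $\lambda$ fixed at its current value. Lemma 2.2 gives $\Delta\xi^TW\Delta\xi\le C\mu$. By convexity,

$$\lambda_j\,\Delta\xi^T\nabla^2h_j\,\Delta\xi\le C\mu. \tag{10}$$

We claim that $\|XD^2f(x)[\Delta x,\Delta x]\|\le C\sqrt\mu$. The components belonging to $\lambda$ are bounded by (10). By the symmetry of third derivatives, the component belonging to $\xi_i$ is

$$\varphi'(0)+2\xi_i\sum_j\Delta\lambda_j(\nabla^2h_j\,\Delta\xi)_i,\qquad \varphi(s)=\Delta\xi^TW(\xi+s\xi_ie^i)\Delta\xi,$$

where $e^i$ is the $i$th coordinate vector. We have $\varphi\ge0$ on $[-1,1]$ and $\varphi(0)\le C\mu$, so $|\varphi'(0)|\le C\sqrt\mu$ by Lemma 2.3. The sum is $O(\sqrt\mu)$ by (10), since $|\Delta\lambda_j|\le C\lambda_j$ and $\|\nabla^2h_j\Delta\xi\|^2\le C\Delta\xi^T\nabla^2h_j\Delta\xi$. This proves the claim.

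Taylor's theorem now gives $\|Xg(\alpha)\|\le C(\alpha^2\sqrt\mu+\alpha^3)$ for small $\alpha$. Lemma 3.1 applies with $\tau=\frac12$. ∎

## 4 Slow Convergence

In each example, progress is measured by a scalar $u_k$ that can change only slowly.

**Lemma 4.1** *Let $2\le p<m$ and $\mu_k\to0$. Suppose that for large $k$, the numbers $u_k>0$ and $a_k=u_{k+1}-u_k$ satisfy*

$$u_k^m\asymp\mu_k,\qquad a_k^2\le Cu_k^{m-p+2}. \tag{11}$$

*(i) Then $\mu_k\ge ck^{-2m/(m-p)}$.*

*(ii) Suppose also that the gaps come from a run. Let $G\subset(0,\infty)$ be such that $G\cap[U,2U]$ has measure at least $cU$ for all small $U$. If*

$$a_k^2\le C\alpha_ku_k^{m-p+2} \tag{12}$$

*at every sufficiently late safe step for which the interval between $u_k$ and $u_{k+1}$ meets $G$, then $\mu_k\ge ck^{-m/(m-p)}$.*

*Proof.* Put $\delta=(m-p)/2$. By (11), $|u_{k+1}/u_k-1|\le Cu_k^\delta$. Hence $u_{k+1}^{-\delta}\le u_k^{-\delta}+C$ for large $k$, which proves (i). It also follows that $\mu_{k+1}\asymp\mu_k$.

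For (ii), choose $\Lambda>1$ so that $\mu_j\ge\Lambda\mu_k$ implies $u_j\ge2u_k$ for large $j$ and $k$. Given a large $k$, let $j$ be the last index with $\mu_j\ge\Lambda\mu_k$. Then $\mu_i\asymp\mu_k$ for $j\le i\le k$.

A fast step multiplies the gap by at most $\rho$, and a safe step by at most $\exp(-\kappa\alpha_i/2)$. So among steps $j,\dots,k-1$, at most $C$ are fast, and the safe step lengths sum to at most $C$.

The intervals traversed by these steps cover $[u_k,2u_k]$. Those that meet $G$ therefore have total length at least $cu_k$. By (11), (12), and the Cauchy–Schwarz inequality,

$$cu_k\le Cu_k^{1+\delta}\Big(1+\sum_{j\le i<k,\ i\text{ safe}}\sqrt{\alpha_i}\Big)\le Cu_k^{1+\delta}\sqrt k.$$

Thus $u_k^{m-p}\ge c/k$. ∎

In the next theorem, $m$ measures the flatness of $f$ along the curve $f_2=0$, and $p$ measures the bending of that curve.

**Theorem 4.2** *Let $n=2$, and let $f$ be real analytic and satisfy Assumption 1. Suppose that $f(x^*)=0$ and $\partial_2f_2(x^*)>0$ at $x^*=(0,1)$. Let $x_2=\psi(x_1)$ be the local solution of $f_2=0$, and put $\Phi(u)=f_1(u,\psi(u))$. Suppose that, for integers $2\le p<m$,*

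$$u\Phi(u)\asymp u^m,\qquad |\psi''(u)|\asymp u^{p-2}\qquad\text{as }u\downarrow0.$$

*Then every run has $\mu_k\asymp k^{-m/(m-p)}$, and every Newton-type sequence has $\mu_k\ge ck^{-2m/(m-p)}$.*

*Proof.* Put $u=x_1$ and $\zeta=x_2-\psi(u)$. Near $x^*$ we can write

$$f_1=\Phi(u)+\zeta\omega_1(x),\qquad f_2=\zeta\omega_2(x),$$

with $\omega_1,\omega_2$ analytic and $\omega_2(x^*)>0$. A nearby solution has $\zeta=0$ and $u\Phi(u)=0$, so $x^*$ is an isolated solution. It is the only one, because the solutions $x$ of a continuous monotone problem form a convex set. By Lemma 2.1 and Theorem 3.2, both kinds of sequence have $x^k\to x^*$.

Consider a late iterate. Since $y_2=O(\mu)$ and $r=O(\mu)$, we have $\zeta=O(\mu)$. Then $x_1y_1=u\Phi(u)+O(u\mu)$, while $x_1y_1\asymp\mu$. Hence

$$\zeta=O(\mu),\qquad u^m\asymp\mu. \tag{13}$$

Let $d=(a,b)$ be the step in $x$, and mark values at the next iterate with a plus sign. Let $\alpha$ be the step length for a run, and set $\alpha=1$ for a general Newton-type sequence. Lemma 2.2 with $\eta=C\alpha$ gives

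$$|a|\le C\alpha u,\qquad \|d\|\le C\alpha,\qquad Df_2(x)d=O(\alpha\mu). \tag{14}$$

Since $Df_2\,d=\omega_2(b-\psi'(u)a)+\zeta\,D\omega_2\,d$, we obtain $b-\psi'(u)a=O(\alpha\mu)$. Therefore

$$\zeta^+-\zeta=-R+O(\alpha\mu),\qquad R=\psi(u+a)-\psi(u)-\psi'(u)a. \tag{15}$$

As $u^+\le Cu$, (13) shows that $\zeta^+=O(\mu)$, and so $R=O(\mu)$. On the other hand, $\psi''$ has constant sign for small positive arguments, and $u+sa\ge(1-s)u$ for $s\in[0,1]$. Thus

$$|R|=a^2\int_0^1(1-s)|\psi''(u+sa)|\,ds\ge ca^2u^{p-2}. \tag{16}$$

This proves (11), and hence the bound for Newton-type sequences.

At a safe step, $\mu$ changes by $O(\alpha\mu)$ because of (5b). The same is true of $x^Tr$, since $r^+=(1-\alpha)r$. It is therefore true of

$$n\mu-x^Tr=x^Tf(x)=x_1\Phi(u)+\zeta\omega,\qquad \omega=x_1\omega_1+x_2\omega_2.$$

The term $x_1\Phi(u)$ changes by $O(u^{m-1}|a|)=O(\alpha\mu)$, and $\zeta(\omega^+-\omega)=O(\alpha\mu)$. Since $\omega(x^*)>0$, it follows that $\zeta^+-\zeta=O(\alpha\mu)$. Now (15) and (16) give (12), and Lemma 4.1 with $G=(0,\infty)$ gives the lower bound for runs.

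For the upper bound, regard $\zeta$ as a function of $\alpha\in[0,c]$ along $x+\alpha\Delta x$. Its value and first derivative at zero are $O(\mu)$, as shown above. Its second derivative is $-\psi''\,(\Delta x_1)^2=O(u^p)$. So the second derivatives of $\zeta\omega_1$ and $\zeta\omega_2$ are $O(u^p)$. Also $x_1\Phi''\,(\Delta x_1)^2=O(u^m)$. Hence $\|Xg(\alpha)\|\le C\alpha^2u^p$, and Lemma 3.1 applies with $\tau=p/m$. ∎

**Corollary 4.3** *The following maps satisfy Assumption 1.*

*(i) For the map (3), every run has $\mu_k\asymp k^{-2}$, and every Newton-type sequence has $\mu_k\ge ck^{-4}$.*

*(ii) For an integer $p\ge3$ and sufficiently large $K$, let $f=\nabla h$, where*

$$h=v^2+u^2v^2+u^pv+K(u^{2p-2}+v^4),\qquad u=x_1,\quad v=x_2-1.$$

*Then $h$ is convex on $\mathbb R^2_+$, and every run has $\mu_k\asymp k^{-2-2/(p-2)}$. In particular, the exponent in Theorem 3.2(ii) cannot be increased.*

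*(iii) The map $f(x)=\big((x_1-1)^3,\ x_2-1-(x_1-1)^2\big)$ has a unique solution, which is strictly complementary. Every run with $r_1^0\le0$ has $\mu_k\asymp k^{-3}$.*

*Proof.* (i) The matrix $S(x)$ has diagonal entries $3x_1^2$ and $1$ and determinant $2x_1^2$, so $f$ is monotone. Also $f(1,3)>0$. Apply Theorem 4.2 with $m=4$ and $p=2$.

(ii) For large $K$,

$$h_{uu}\ge v^2+Ku^{2p-4},\qquad h_{vv}=2+2u^2+12Kv^2,\qquad h_{uv}^2\le32u^2v^2+2p^2u^{2p-2}.$$

Thus $h_{uu}h_{vv}\ge(2+12K^2u^{2p-4})v^2+2Ku^{2p-2}$. This is at least $h_{uv}^2$ for large $K$, as one sees by treating $u\le\frac14$ and $u\ge\frac14$ separately. So $h$ is convex, and $f(1,2)>0$. On the curve $f_2=0$ we have $v=-u^p/2+O(u^{p+2})$ and $uf_1\asymp u^{2p-2}$. Apply Theorem 4.2 with $m=2p-2$.

(iii) This map is a translate of (3), which is monotone on all of $\mathbb R^2$, and $f(2,3)>0$. The only solution is $x=(1,1)$, $y=0$. Put $u=x_1-1$ and $\zeta=f_2$. Since $y_1\asymp\mu$ and $-\beta\mu\le r_1\le0$, we have $u^3=y_1-r_1\asymp\mu$. The third bound of Lemma 2.2 gives $u^2|a|\le C\alpha\mu$.

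Thus (13) and (14) hold with $m=3$. The rest of the proof of Theorem 4.2 applies unchanged, with $\Phi=u^3$, $\psi=1+u^2$, $\omega_1=0$, $\omega_2=1$, and $p=2$. ∎

The problem in (iii) meets every part of Assumption 2 of [18] except nonsingularity of the Jacobian. Dropping that one condition can therefore destroy even linear convergence.

To show that the exponent in Theorem 3.2(i) is sharp, we replace the parabola by a spiral.

**Theorem 4.4** *For each integer $\ell\ge2$, there is a map on $\mathbb R^3$ that satisfies Assumption 1, has a locally Lipschitz Jacobian, and gives $\mu_k\ge ck^{-1-1/\ell}$ on every run.*

*Proof.* For $u>0$, define

$$\Theta(u)=\frac{u^{1-\ell}}{\ell-1},\qquad \psi(u)=u^{2\ell}\exp(\mathrm i\Theta(u)),$$

and set $\psi(u)=0$ for $u\le0$. As $u\downarrow0$,

$$\psi'=(2\ell u^{2\ell-1}-\mathrm iu^\ell)\exp(\mathrm i\Theta),\qquad \psi''=-(1+O(u^{\ell-1}))\exp(\mathrm i\Theta).$$

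Hence $\psi'$ is locally Lipschitz on $\mathbb R$. Let

$$f_1=\int_0^{x_1}|\psi'(s)|^2ds,\qquad f_2+\mathrm if_3=(x_2-1)+\mathrm i(x_3-1)-\psi(x_1).$$

For $d=(a,b)\in\mathbb R\times\mathbb C$, we have $d^TDf\,d=|\psi'|^2a^2+|b|^2-a\operatorname{Re}(\psi'\bar b)\ge0$. Also $f(1,3,3)>0$, and the only solution has $x=(0,1,1)$. Every run converges to it.

Put $u=x_1$, $\zeta=f_2+\mathrm if_3$, and $m=2\ell+2$. The derivation of (13)–(15) applies with complex $\zeta$ and $R$. It gives $|a|\le C\alpha u$ and $R=O(u^m)$. Since $|\psi'(u)|\ge u^\ell$ and $|\psi(u)|+|\psi(u+a)|\le Cu^{2\ell}$, the ratio $s=a/u^\ell$ is bounded. Hence $\Theta(u+\lambda a)=\Theta(u)-\lambda s+o(1)$ uniformly for $\lambda\in[0,1]$, and

$$R=-a^2\exp(\mathrm i\Theta(u))\,(I(s)+o(1)),\qquad I(s)=\int_0^1(1-\lambda)\exp(-\mathrm i\lambda s)\,d\lambda.$$

The function $I$ has no real zero, because $I(0)=\frac12$ and $\operatorname{Im}I(s)=(\sin s-s)/s^2$ for $s\ne0$. Therefore $a^2\le C|R|\le Cu^m$, which is (11) with $p=2$. It follows that $s\to0$, and so

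$$R=-\tfrac12a^2\big(\exp(\mathrm i\Theta(u))+o(1)\big).$$

At a safe step, $x^Tf(x)$ and $x_1f_1$ again change by $O(\alpha\mu)$. With (15), this gives $x_2^+\operatorname{Re}R+x_3^+\operatorname{Im}R=O(\alpha\mu)$, that is,

$$a^2\,|\cos\Theta(u)+\sin\Theta(u)+o(1)|\le C\alpha u^m.$$

Let $G=\{u>0\mid\sin2\Theta(u)\ge0\}$, on which $|\cos\Theta+\sin\Theta|\ge1$. Since $\Theta$ varies by $o(1)$ over a step, (12) holds for late safe steps that meet $G$.

On $[U,2U]$ we have $-\Theta'\asymp U^{-\ell}$, and the number of periods tends to infinity as $U\downarrow0$. So $G$ has the density required in Lemma 4.1(ii). That lemma gives the exponent $m/(m-2)=1+1/\ell$. ∎

## 5 An Optimal Newton-Type Method for Analytic Problems

In this section $f$ is real analytic on a neighborhood of $\mathbb R^n_+$. Choose any $x^0>0$, set $y^0=(X^0)^{-1}e$, and define

$$F_t(x)=f(x)+tr^0-tX^{-1}e,\qquad x>0,\quad 0<t\le1.$$

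With $(x,t)$ we associate $y=f(x)+tr^0$, so that $Xy-te=XF_t(x)$. The condition

$$x>0,\qquad \|XF_t(x)\|\le t/2 \tag{17}$$

implies that $\mu\asymp t$ and that $(x,y)\in\Omega$, with $\gamma=\frac13$ and any $\beta\ge2\|r^0\|$.

The Jacobian $DF_t(x)=Df(x)+tX^{-2}$ is positive definite, so $F_t$ has at most one zero $z(t)$. By Lemma 2.1(ii), these zeros satisfy $ct\le z_i(t)\le C$. Since $z(1)=x^0$, the implicit function theorem shows that $z(t)$ exists and is analytic on all of $(0,1]$. It solves

$$z'(t)=DF_t(z)^{-1}(Z^{-1}e-r^0). \tag{18}$$

Fix an integer $q\ge1$. Take the solution of (18) that passes through $x$ at time $t$, and let $P_q(x,t,t')$ be its Taylor polynomial of degree $q$ about $t$, evaluated at $t'$. Computing $P_q$ requires one matrix factorization and derivatives of $f$ through order $q$. In particular,

$$P_1(x,t,t')=x+(t'-t)DF_t(x)^{-1}(X^{-1}e-r^0).$$

The algorithm has parameters $\varepsilon\in(0,1]$ and $J\in\mathbb N$. Each update of $x$ counts as one iteration.

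> set $x=x^0$ and $t=1$;
>
> **repeat**
>
> $\quad\theta\leftarrow\frac12(\varepsilon\sqrt t)^{1/(q+1)}$;
>
> $\quad(x,t)\leftarrow\big(P_q(x,t,(1-\theta)t),\ (1-\theta)t\big)$;
>
> $\quad$**for** $j=1,\dots,J$: $\ x\leftarrow x-DF_t(x)^{-1}F_t(x)$;
>
> **end repeat**.

For the analysis, write $z=z(t)$ and introduce the norms

$$\|a\|_t=\big(a^TS(z)a+t\|Z^{-1}a\|^2\big)^{1/2},\qquad \langle a\rangle_t=\|Z^{-1}a\|+t^{-1/2}\|a\|.$$

Let $\|\cdot\|_t^*$ be the dual of $\|\cdot\|_t$. Since $z$ and $S(z)$ are bounded,

$$\|a\|\le C\|Z^{-1}a\|\le Ct^{-1/2}\|a\|_t,\qquad \langle a\rangle_t\le C\|a\|_t/t,\qquad \|Zb\|\le C\|b\|_t^*. \tag{19}$$

The next two lemmas are proved in the appendix. The first adapts to the orthant a known principle: the derivative of a smooth positive semidefinite matrix function is controlled by the matrix itself. See [12] for convex functions and [2] for monotone maps.

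**Lemma 5.1** *If $\langle x-z(t)\rangle_t\le\frac12$, then for all $a$,*

$$a^TDF_t(x)a\asymp\|a\|_t^2,\qquad \|D^2F_t(x)[a,a]\|_t^*\le C\langle a\rangle_t\|a\|_t.$$

The second is where analyticity is needed. It limits the bending of the path in the three seminorms that govern the predictor.

**Lemma 5.2** *There is an integer $N\ge2$ such that, for $0<t\le s\le\min(2t,1)$, the vector $w=t^{q+1}z^{(q+1)}(s)$ satisfies*

$$\|w\|_t\le C\sqrt t,\qquad \|ZDf(z)w\|\le C\sqrt t,\qquad \langle w\rangle_t\le Ct^{1/N-1/2}, \tag{20}$$

*where $z=z(t)$.*

**Theorem 5.3** *Let $f$ satisfy Assumption 1 and be real analytic on a neighborhood of $\mathbb R^n_+$. There are $\varepsilon^*>0$ and $J^*$, depending on $f$, $x^0$, and $q$, such that for $\varepsilon\le\varepsilon^*$ and $J\ge J^*$ all iterates satisfy (17) and*

$$\mu_k=O(k^{-2q-2}).$$

*For $q=1$, the iterates form a Newton-type sequence with $\mu_k=O(k^{-4})$.*

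*Proof.* The constants used to establish (17) will not depend on $\varepsilon$ or $J$.

*Corrector steps.* Let $v=x-z(t)$ satisfy $\|v\|_t\le t$ and $\langle v\rangle_t\le c$, with $c$ small. After a corrector step, the error $v^+$ satisfies

$$DF_t(x)v^+=F_t(z)-F_t(x)-DF_t(x)(z-x).$$

Taking the inner product with $v^+$ and using Lemma 5.1 gives $\|v^+\|_t\le C\langle v\rangle_t\|v\|_t$. By (19), $\langle v^+\rangle_t\le C\langle v\rangle_t\le\frac12$. The step $d=v^+-v$ therefore has $\langle d\rangle_t\le C\langle v\rangle_t$ and $\|d\|_t\le C\|v\|_t$. Since $F_t(x^+)$ is the Taylor remainder of $F_t$ along $d$, Lemma 5.1 and (19) yield

$$\|v^+\|_t+\|ZF_t(x^+)\|\le C\langle v\rangle_t\|v\|_t. \tag{21}$$

*The induction hypothesis.* The Taylor coefficients defining $P_q$ are polynomials in $t$ and the entries of $DF_t(x)^{-1}$, $X^{-1}$, and derivatives of $f$. On the box $z/2\le x\le3z/2$, both inverses have norm at most $C/t$. So $P_q(\cdot,t,t')$ is Lipschitz there with constant $Ct^{-K}$, for some $K\ge0$ depending only on $q$. We show by induction that each pass begins with

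$$\|x-z(t)\|_t\le\varepsilon t^{K+3}. \tag{22}$$

This holds initially, since $x^0=z(1)$.

*The predictor step.* Let $t'=(1-\theta)t$. By (19) and (22),

$$\|P_q(x,t,t')-P_q(z(t),t,t')\|\le C\varepsilon t^2.$$

The difference $P_q(z(t),t,t')-z(t')$ is a Taylor remainder of the path. Apply Lemma 5.2 at $t'$ to its integral form, and use $\theta^{q+1}\le\varepsilon\sqrt t$. Writing $t$ again for the new parameter and recalling that $z_i\ge ct$, we find that the error $v$ after the predictor satisfies

$$\|v\|_t\le C\varepsilon t,\qquad \|ZDf(z)v\|\le C\varepsilon t,\qquad \langle v\rangle_t\le C\varepsilon t^{1/N}. \tag{23}$$

Lemma 5.1 and (19) then give

$$\|ZF_t(z+v)\|\le\|ZDf(z)v\|+t\|Z^{-1}v\|+C\langle v\rangle_t\|v\|_t\le C\varepsilon t.$$

So the predicted point satisfies (17) when $\varepsilon$ is small.

*Completing the pass.* Let $t\delta_j$ be the left-hand side of (21) after the $j$th corrector. By (19), (21), and (23), we have $\delta_1\le C\varepsilon^2t^{1/N}$, and $\delta_{j+1}\le C\delta_j^2$ as long as $\delta_j$ is small. For small $\varepsilon$, induction gives

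$$\delta_j\le\varepsilon t^{2^{j-1}/N}.$$

All corrected points thus satisfy (17), and (22) is restored if $2^{J-1}\ge N(K+2)$.

*The rate.* Each pass takes $J+1$ iterations and increases $t^{-1/(2q+2)}$ by at least a positive constant depending on $\varepsilon$ and $q$. Since $\mu\asymp t$, the rate follows.

Finally, let $q=1$. Every step $d$ then satisfies $(XDf(x)+tX^{-1})d=O(t)$. Taking the inner product with $X^{-1}d$ gives $\|X^{-1}d\|\le C$. By (17), $(Y-tX^{-1})d=(XY-tI)X^{-1}d=O(t)$, and (7) follows. ∎

The thresholds $\varepsilon^*$ and $J^*$ need not be known. Whenever (17) fails, one can halve $\varepsilon$, increase $J$ by one, and restart. The theorem allows only finitely many restarts. The final sequence has the stated rate, because the rate uses only (17) and the rule for updating $t$.

## 6 Conclusions

Under strict feasibility, the worst-case exponent of the algorithm of [18] is $1$ for monotone maps with locally Lipschitz Jacobians. It is $2$ for convex programs with locally Lipschitz third derivatives. Among Newton-type methods in $\Omega$, the best exponent that holds for all analytic problems is exactly $4$, by Corollary 4.3(i) and Theorem 5.3.

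These lower bounds describe the methods, since the examples themselves are easy to solve. A faster method must leave $\Omega$ or take steps that violate (7). Theorem 5.3 shows that, on analytic problems, higher-order predictors achieve any polynomial rate within $\Omega$.

We have not determined the worst-case exponent of the algorithm of [18] over all analytic monotone maps. Theorem 3.2(i) and Corollary 4.3(i) place it between $1$ and $2$.

## Appendix

**Proof of Lemma 5.1.** The hypothesis gives $z/2\le x\le3z/2$. Define

$$T(b;a,a')=a^T(DS(x)[b])a',\qquad Q=a^TS(x)a.$$

If $\|X^{-1}b\|=1$, then $x+sb$ stays in a fixed bounded part of $\mathbb R^n_+$ for $|s|\le1$. Apply Lemma 2.3 to $a^TS(x+sb)a$, with $L=C\|a\|^2\|b\|^2$. By homogeneity, for all $b$,

$$|T(b;a,a)|\le Q\|X^{-1}b\|+C\sqrt Q\,\|a\|\|b\|. \tag{24}$$

Both $Q$ and $t\|a\|^2$ are at most $C\,a^TDF_t(x)a$. Hence

$$|T(b;a,a)|\le C\langle b\rangle_t\,a^TDF_t(x)a. \tag{25}$$

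The derivative of $t\|X^{-1}a\|^2$ with respect to $x$ in the direction $b$ obeys the same bound. Integrating the derivative of $\log(a^TDF_ta)$ along the segment from $z$ to $x$ proves the first claim.

Since $T(b;\cdot,\cdot)$ is symmetric, (25) and the first claim imply

$$|T(a;a,b)|\le C\langle a\rangle_t\|a\|_t\|b\|_t.$$

Using $\sqrt Q\le C\|a\|$ and (19) in (24), we also get

$$|T(b;a,a)|\le C\sqrt Q\,\|a\|\,t^{-1/2}\|b\|_t\le C\langle a\rangle_t\|a\|_t\|b\|_t.$$

Expanding the definition of $S$ verifies the identity

$$b^TD^2f(x)[a,a]=2T(a;a,b)-T(b;a,a),$$

familiar from proofs of Korn's inequality. The remaining part of $b^TD^2F_t(x)[a,a]$ is $-2t\sum_ib_ia_i^2/x_i^3$, whose modulus is also at most $C\langle a\rangle_t\|a\|_t\|b\|_t$. This proves the second claim. ∎

**Proof of Lemma 5.2.** By compactness it suffices to treat small $t$. We use the curve selection lemma [9]: every point in the closure of a semianalytic set is the initial point of an analytic arc whose later points lie in the set. Its algebraic version was applied to central paths in [6].

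The graph of $z$ is described by $0<t\le1$, $x>0$, and $X(f(x)+tr^0)=te$. Apply the lemma at a limit point of this graph with $t=0$. The arc can be reparametrized so that its first coordinate is $\tau^N$. Thus $z(t)$ is a convergent power series in $t^{1/N}$ near zero, and we may assume $N\ge2$.

We first prove (20) with $w$ replaced by a chord $a=z(s)-z(t)$, where $t\le s\le2t$. From (18),

$$s\|Z(s)^{-1}z'(s)\|^2\le z'(s)^T(Z(s)^{-1}e-r^0)\le C\|Z(s)^{-1}z'(s)\|.$$

Integration gives $z_i(s)\asymp z_i(t)$. Together with the series and the equation $F_s(z(s))=0$, this yields

$$\|Z^{-1}a\|\le C,\qquad \|a\|\le Ct^{1/N},\qquad \|Zf(z(s))\|\le Ct. \tag{26}$$

The third bound in (20) follows for $a$.

For the other two, we use the inequality

$$\|\varphi(0)\|+\|\varphi'(0)\|\le C\Big(\int_0^1\|\varphi\|+\max_{[0,1]}\|\varphi^{(N+1)}\|\Big). \tag{27}$$

It holds for all smooth $\varphi$, by Taylor's theorem and the equivalence of norms on polynomials of degree at most $N$. In both applications below, the last term is $O(\|a\|^{N+1})=O(t)$.

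First take $\varphi(\lambda)=a^TS(z+\lambda a)a\ge0$. Its integral is $a^T(f(z(s))-f(z))$, which is $O(t)$ by (26). Hence $a^TS(z)a\le Ct$, and so $\|a\|_t\le C\sqrt t$.

Next take $\varphi(\lambda)=Zf(x)$, where $x=z+\lambda a$. Let $b=Zv$ with $\|v\|=\sqrt t$, so that $x+b>0$ for small $t$. Apply monotonicity to the pairs $(x+b,z)$ and $(x+b,z(s))$, and add the inequalities with weights $1-\lambda$ and $\lambda$. By (26),

$$f(x+b)^Tb\ge(1-\lambda)f(z)^T(x+b-z)+\lambda f(z(s))^T(x+b-z(s))\ge-Ct.$$

Since $f$ is locally Lipschitz and $\|b\|^2\le Ct$, we get $\varphi(\lambda)^Tv\ge-Ct$. The direction of $v$ is arbitrary, so $\|\varphi(\lambda)\|\le C\sqrt t$. Now (27) gives $\|ZDf(z)a\|\le C\sqrt t$.

It remains to pass from chords to derivatives. If $z$ is constant, there is nothing to prove. Otherwise, elimination of leading terms gives a basis $\varphi_1,\dots,\varphi_{n'}$ for the span of the functions $z_i(s)-z_i(0)$, consisting of convergent series

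$$\varphi_j(s)=s^{\pi_j}(1+O(s^{1/N}))$$

with distinct exponents $\pi_j>0$. Thus, for suitable vectors $b_j(t)$,

$$z(\lambda t)-z(t)=\sum_{j=1}^{n'}b_j(t)\,\frac{\varphi_j(\lambda t)-\varphi_j(t)}{t^{\pi_j}},\qquad 1\le\lambda\le2. \tag{28}$$

As $t\downarrow0$, the quotients converge in $C^{q+1}[1,2]$ to the linearly independent functions $\lambda^{\pi_j}-1$. Choose $\lambda_1,\dots,\lambda_{n'}\in[1,2]$ so that the matrix $[\lambda_i^{\pi_j}-1]$ is nonsingular. For small $t$, each $b_j(t)$ is then a linear combination of the chords $z(\lambda_it)-z(t)$ with bounded coefficients.

Differentiating (28) $q+1$ times in $\lambda$ shows that $w$ is such a combination too. The three quantities in (20) are seminorms, so the bounds for chords carry over to $w$. ∎
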